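\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}

\begin{document}
\title{A Short Convergence Proof for Fault-Resilient Proximal Gradient
Over Heterogeneous Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the fault-resilient proximal gradient (FRPG) algorithm of Dong, Giannakis, Chen, Cheng, Hossain, and Leung for federated learning with Byzantine workers. Their main theorem states that, for smooth and strongly convex losses, $K$ communication rounds bring the expected optimality gap within $\mathcal{O}(1/K^2+1/K)$ of an error floor set by the faulty workers. We give a short and self-contained proof. Once the penalty is linearized at the newest iterate, the server and the workers obey the same elementary inequality, and its sum over the nodes telescopes. The assumptions and stepsizes are unchanged, and no constant is larger than in the original bound. The companion theorem for local FRPG (LFRPG) follows by averaging the one-slot estimate over a frame.
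\end{abstract}

\section{Introduction}
In federated learning, a server trains a model with the help of workers that keep their data to themselves. The server then has to rely on messages that it cannot verify. When the datasets are heterogeneous, even reliable workers disagree, so an unusual message is not evidence of a fault.

One remedy is to let each worker hold its own model, tied to the server model by a penalty with bounded gradient. No single worker can then exert more than a bounded pull on the server. Dong \emph{et al.}~\cite{Dong2020} combined this design with Nesterov's acceleration in their FRPG and LFRPG algorithms. The present work concerns the analysis of these two algorithms.

\subsection{Related Works}
\textbf{Penalty-based fault resilience.}
The penalty formulation comes from the robust stochastic aggregation method of Li \emph{et al.}~\cite{Li2019}. The convergence theorem for FRPG is \cite[Theorem~1]{Dong2020}. Its proof derives separate descent lemmas for the server and the workers, and merges them in a third lemma through auxiliary minimization problems. It tracks ten families of auxiliary terms, and ends with five constraints on the stepsizes. The argument is repeated for LFRPG \cite[Theorem~2]{Dong2020}, with three more lemmas and eight more auxiliary terms.

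Dong~\cite{Dong2026} recently extended the FRPG analysis to compressed and lazy uploads. The one-step recursion stated in \cite[Lemma~2]{Dong2026} retains the error terms of \cite{Dong2020}, and leads to the same constants for uncompressed uploads. These are the two analyses of FRPG known to us. Gaucher \emph{et al.}~\cite{Gaucher2026} treat Byzantine workers as a source of inexact gradients, but for other algorithms, which use robust aggregation rules.

\textbf{Analysis of accelerated methods.}
Our potential is the classical one: a weighted optimality gap plus a squared distance. It appears in \cite{Beck2009}, and concise accounts are given in \cite{Bansal2017,Wilson2016,Liu2025}. Linearizing the composite term at the new iterate is also standard for proximal gradient methods, and the corresponding inequality for the penalty is used in \cite{Dong2020}. We absorb stochastic noise in the margin between the stepsize parameter and the Lipschitz constant, as in \cite{Hu2009,Ghadimi2012}. We absorb the faulty messages in the strong convexity by Young's inequality, as in \cite{Li2019,Dong2020}. The standard convergence theorems do not apply to FRPG as they stand, because its server omits the penalty gradient in one update and uses a corrupted version of it in another.

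\subsection{Contributions}
The tools above are known. What we add is an arrangement of them that removes most of the earlier calculations.
\begin{itemize}
\item We absorb the linearized penalty into the local losses, so that one inequality about a single function (Lemma~\ref{le:node}) covers every node. The gradient omitted by the server appears as the remainder in a completed square. This identity replaces the successive estimates of the server's cross terms in \cite{Dong2020}.
\item We pair the faulty messages with the server's \emph{new} auxiliary iterate. They then enter the proof through a single inner product, and one stepsize inequality serves all nodes. As a by-product, the number of faulty workers disappears from the $\mathcal{O}(1/K)$ term.
\item We observe that a frame of LFRPG consists of $T$ slots of FRPG whose server outputs are averaged. Hence, LFRPG needs no descent analysis of its own.
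\end{itemize}

Section~II fixes the problem and the assumptions. Sections~III and~IV treat FRPG and LFRPG, and Section~V concludes. The appendices contain the complete proofs. Since the algorithms are unchanged, we refer to \cite{Dong2020} for experiments.

\emph{Notation.}
Norms and inner products are Euclidean. Node $0$ is the server, and a bold letter collects the blocks of the nodes $0,\ldots,N$, as in $\bm w=(w_0,\ldots,w_N)$. The point $\prox_{h}(z)$ minimizes $h(y)+\frac12\norm{y-z}^2$ over $y$. Young's inequality refers to $\inp{y,z}\le\frac{\epsilon}{2}\norm{y}^2+\frac{1}{2\epsilon}\norm{z}^2$ for $\epsilon>0$.

\section{Problem Statement}
A server communicates with $Q=N+B$ workers. Workers $1,\ldots,N$ are reliable and the other $B$ are faulty; this labeling is not available to the server. Reliable worker $n$ has the loss $f_n(w_n)=\E_{x_n}[f(w_n;x_n)]$ on $\R^d$, and the server has a regularizer $f_0$. Given $\lambda>0$, the goal is to minimize
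\begin{equation}
F(\bm w):=\sum_{n=0}^N f_n(w_n)+\lambda\sum_{n=1}^N p_n(w_0-w_n).
\end{equation}
We work under the conditions of \cite{Dong2020}.

\begin{assumption}[Smoothness]\label{as:1}
For $0\le n\le N$, the map $\nabla f_n$ is $L_n$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong Convexity]\label{as:2}
For $0\le n\le N$, the function $f_n$ is $\delta_n$-strongly convex, where $\delta_n>0$.
\end{assumption}
\begin{assumption}[Penalty]\label{as:3}
For $1\le n\le Q$, the function $p_n$ is convex and differentiable, and $\norm{\nabla p_n}^2\le G$ everywhere.
\end{assumption}

Thus $F$ has a unique minimizer $\bm u^*$, and we write $F^*:=F(\bm u^*)$. We will use the textbook bounds \cite[Sec.~2.1]{Nesterov2004}
\begin{equation}\label{eq:quad}
\frac{\delta}{2}\norm{z-u}^2\le\phi(z)-\phi(u)-\inp{\nabla\phi(u),z-u}\le\frac{L}{2}\norm{z-u}^2,
\end{equation}
which hold for all $z,u$ when $\phi$ is $\delta$-strongly convex and $\nabla\phi$ is $L$-Lipschitz.

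\section{Fault-Resilient Proximal Gradient}
We first recall the algorithm, and then state the two lemmas from which its convergence follows.

\subsection{Algorithm}
FRPG starts from deterministic points $\bm w_0$ and $\bm v_0$. In slot $k\ge1$, the server computes
\begin{subequations}\label{eq:server}
\begin{align}
u_{0,k}&=(1-\beta_k)w_{0,k-1}+\beta_kv_{0,k-1},\\
w_{0,k}&=u_{0,k}-\nabla f_0(u_{0,k})/\alpha_{0,k},\label{eq:server-w}\\
v_{0,k}&=v_{0,k-1}-\frac{\delta_0(v_{0,k-1}-u_{0,k})+\nabla f_0(u_{0,k})+\sum_{n=1}^Qg_{n,k}}{\delta_0+\alpha_{0,k}\beta_k},
\end{align}
\end{subequations}
where $g_{n,k}:=\lambda\nabla p_n(w_{0,k}-w_{n,k})$ is the reply of worker $n$ to the broadcast $w_{0,k}$. A reliable worker draws a sample $x_{n,k}$ and computes
\begin{subequations}\label{eq:worker}
\begin{align}
u_{n,k}&=(1-\beta_k)w_{n,k-1}+\beta_kv_{n,k-1},\\
w_{n,k}&=w_{0,k}-\prox_{\lambda p_n/\alpha_{n,k}}\bigl(w_{0,k}-u_{n,k}+\nabla f(u_{n,k};x_{n,k})/\alpha_{n,k}\bigr),\label{eq:worker-w}\\
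v_{n,k}&=v_{n,k-1}-\frac{\delta_n(v_{n,k-1}-u_{n,k})+\nabla f(u_{n,k};x_{n,k})-g_{n,k}}{\delta_n+\alpha_{n,k}\beta_k}.
\end{align}
\end{subequations}
A faulty worker chooses $w_{n,k}$ arbitrarily. The only property of its reply that we use is $\norm{g_{n,k}}\le\lambda\sqrt G$.

The proximal point in \eqref{eq:worker-w} is $w_{0,k}-w_{n,k}$, and its first-order optimality condition reads
\begin{equation}\label{eq:prox}
\nabla f(u_{n,k};x_{n,k})-g_{n,k}+\alpha_{n,k}(w_{n,k}-u_{n,k})=0.
\end{equation}
Throughout, the stepsizes are those of \cite[Theorem~1]{Dong2020}:
\begin{equation}\label{eq:steps}
\beta_k=\frac{2}{k+2},\qquad
\alpha_{n,k}=\begin{cases}
\frac{\delta_0}{14}(k+2)^2+\frac32L_0,&n=0,\\[2pt]
\frac{3\delta_n}{14}(k+2)^2+L_n,&1\le n\le N.
\end{cases}
\end{equation}

\subsection{Convergence analysis}
The errors at the server and at the reliable workers are
\[
\Delta_{0,k}:=\sum_{n=N+1}^Qg_{n,k},\qquad
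\Delta_{n,k}:=\nabla f(u_{n,k};x_{n,k})-\nabla f_n(u_{n,k})\quad(1\le n\le N).
\]

\begin{assumption}[Stochastic Noise]\label{as:4}
Conditionally on the history before a slot, the gradient error of reliable worker $n$ in that slot has mean zero and second moment at most $\sigma_n^2$.
\end{assumption}

The faulty replies may depend on all past and current samples, and no independence among workers is needed.

The first lemma is deterministic and concerns one accelerated step on one function. The vector $\xi$ will be the sampling noise, and $b$ will be the sum of the faulty replies. The new point $w^+$ is left arbitrary, which allows the server and the workers to share the lemma.

\begin{lemma}[One node]\label{le:node}
Let $\phi$ satisfy \eqref{eq:quad} with $\delta>0$, and let $\alpha>L$ and $t\ge1$. Suppose that
\begin{equation}\label{eq:step}
tu=(t-1)w+v,\qquad q=\nabla\phi(u)+\xi,\qquad(\alpha+\delta t)v^+=\alpha v+\delta tu-t(q+b).
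\end{equation}
Then, for all $w^+,y\in\R^d$,
\begin{multline}\label{eq:node}
t(t-1)\bigl[\phi(w^+)-\phi(w)\bigr]+t\bigl[\phi(w^+)-\phi(y)\bigr]
+\frac{\alpha+\delta t}{2}\norm{v^+-y}^2-\frac{\alpha}{2}\norm{v-y}^2\\
\le\frac{t^2\norm{q+\alpha(w^+-u)}^2}{2\alpha}+\frac{t^2\norm{\xi}^2}{2(\alpha-L)}
-t\inp{\xi,v-y}-t\inp{b,v^+-y}.
\end{multline}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{ap:node}.
\end{IEEEproof}

For $k\ge0$, put $t_k:=(k+2)/2$ and define the potential
\begin{equation}\label{eq:V}
V_k(\bm w,\bm v):=t_k^2\bigl(F(\bm w)-F^*\bigr)+\sum_{n=0}^N\frac{\alpha_{n,k+1}}{2}\norm{v_n-u_n^*}^2.
\end{equation}
Its growth is governed by the two constants
\begin{equation}
\rho:=\frac{\lambda^2B^2G}{\delta_0},\qquad
S:=\frac{7\lambda^2N^2G}{4\delta_0}+\sum_{n=1}^N\frac{7\sigma_n^2}{12\delta_n}.
\end{equation}
Adding Lemma~\ref{le:node} over the nodes gives the following pathwise estimate.

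\begin{lemma}[One slot]\label{le:slot}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $k\ge1$. For any input $(\bm w_{k-1},\bm v_{k-1})$, any samples, and any faulty replies, the output of \eqref{eq:server}--\eqref{eq:worker} satisfies
\begin{equation}\label{eq:slot}
V_k(\bm w_k,\bm v_k)\le V_{k-1}(\bm w_{k-1},\bm v_{k-1})+e_k+\tfrac34\rho\,t_k,
\end{equation}
where
\begin{equation}\label{eq:e}
e_k:=\frac{7\lambda^2N^2G}{4\delta_0}
+\sum_{n=1}^N\left(\frac{7\norm{\Delta_{n,k}}^2}{12\delta_n}-t_k\inp{\Delta_{n,k},v_{n,k-1}-u_n^*}\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{ap:slot}.
\end{IEEEproof}

Summing over the slots now yields the main theorem.

\begin{theorem}[Convergence of FRPG]\label{th:1}
Under Assumptions~\ref{as:1}--\ref{as:4} and with the stepsizes \eqref{eq:steps}, FRPG satisfies for every $K\ge1$
\begin{equation}\label{eq:main}
\begin{split}
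\E F(\bm w_K)-F^*\le{}&\frac{4}{(K+2)^2}\left(F(\bm w_0)-F^*+\sum_{n=0}^N\frac{\alpha_{n,1}}{2}\norm{v_{n,0}-u_n^*}^2\right)\\
&+\frac{4KS}{(K+2)^2}+\frac{3K(K+5)}{4(K+2)^2}\cdot\frac{\lambda^2B^2G}{\delta_0}.
\end{split}
\end{equation}
In particular, the last term is at most $\lambda^2B^2G/\delta_0$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{ap:th1}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:1} implies \cite[Theorem~1]{Dong2020} term by term. The bound there has the additional summand $\frac38\delta_0\norm{v_{0,0}-u_0^*}^2$ in the large parentheses. It has $7Q^2+\frac{21}{8}(Q+B)^2$ where $S$ has $\frac74N^2$, and its last term is $\mathcal{O}(\lambda^2B^2G/\delta_0)$.

The expectation is not displayed in that statement, but it is taken in the proof, and it is explicit in \cite{Dong2026}. It cannot be dropped. With Gaussian gradient noise, \eqref{eq:prox} makes $w_{1,1}$ unbounded, and hence $F(\bm w_1)$ as well.
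\end{remark}

\section{Local Fault-Resilient Proximal Gradient}
LFRPG communicates once per frame of $T$ slots. Frame $i\ge1$ uses the stepsizes $\beta_i$ and $\alpha_{n,i}$ from \eqref{eq:steps}. The server computes
\begin{subequations}
\begin{align}
u_0^i&=(1-\beta_i)w_0^{i-1}+\beta_iv_0^{i-1},\qquad
w_0^i=u_0^i-\nabla f_0(u_0^i)/\alpha_{0,i},\\
v_0^i&=v_0^{i-1}-\frac{\delta_0(v_0^{i-1}-u_0^i)+\nabla f_0(u_0^i)+\frac1T\sum_{k=1}^T\sum_{n=1}^Qg_{n,k}^i}{\delta_0+\alpha_{0,i}\beta_i},\label{eq:local-v}
\end{align}
\end{subequations}
where $g_{n,k}^i:=\lambda\nabla p_n(w_0^i-w_{n,k}^i)$. For $k=1,\ldots,T$, reliable worker $n$ computes
\begin{subequations}
\begin{align}
u_{n,k}^i&=(1-\beta_i)w_{n,k}^{i-1}+\beta_iv_{n,k-1}^i,\\
w_{n,k}^i&=w_0^i-\prox_{\lambda p_n/\alpha_{n,i}}\bigl(w_0^i-u_{n,k}^i+\nabla f(u_{n,k}^i;x_{n,k}^i)/\alpha_{n,i}\bigr),\\
v_{n,k}^i&=v_{n,k-1}^i-\frac{\delta_n(v_{n,k-1}^i-u_{n,k}^i)+\nabla f(u_{n,k}^i;x_{n,k}^i)-g_{n,k}^i}{\delta_n+\alpha_{n,i}\beta_i},
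\end{align}
\end{subequations}
and it enters the next frame with $v_{n,0}^{i+1}:=v_{n,T}^i$. The initial points $w_0^0$, $v_0^0$, $w_{n,k}^0$, and $v_{n,0}^1$ are deterministic.

Write $\bm w_k^i:=(w_0^i,w_{1,k}^i,\ldots,w_{N,k}^i)$ and $\bar{\bm w}^i:=\frac1T\sum_{k=1}^T\bm w_k^i$. The counterpart of \eqref{eq:V} for frame $i\ge0$ is
\begin{equation}
U_i:=\frac{t_i^2}{T}\sum_{k=1}^T\bigl(F(\bm w_k^i)-F^*\bigr)
+\frac{\alpha_{0,i+1}}{2}\norm{v_0^i-u_0^*}^2
+\sum_{n=1}^N\frac{\alpha_{n,i+1}}{2T}\norm{v_{n,0}^{i+1}-u_n^*}^2.
\end{equation}

\begin{theorem}[Convergence of LFRPG]\label{th:2}
Under Assumptions~\ref{as:1}--\ref{as:4} and with the stepsizes \eqref{eq:steps}, LFRPG satisfies for all $I,T\ge1$
\begin{equation}\label{eq:main2}
\E F(\bar{\bm w}^I)-F^*\le\frac{4U_0+4IS}{(I+2)^2}+\frac{3I(I+5)}{4(I+2)^2}\cdot\frac{\lambda^2B^2G}{\delta_0}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
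Given in Appendix~\ref{ap:th2}.
\end{IEEEproof}

In terms of the constants of \cite[Theorem~2]{Dong2020}, we have $4U_0=2\eta_{16}/T+\eta_{17}-\frac32\delta_0\norm{v_0^0-u_0^*}^2$ and $4S\le\eta_{18}$. Hence, \eqref{eq:main2} implies that theorem, including the factor $1/T$ on the initial distances of the workers.

\section{Conclusions}
The guarantees for FRPG and LFRPG were derived from one inequality for an accelerated step on a single function. The derivation also separates the three sources of error. The gradient omitted by the server gives the first part of $S$, the sampling noise gives the second part, and the faulty workers contribute only the floor.

\appendices
\section{Proof of Lemma \ref{le:node}}\label{ap:node}
The statement is invariant under a common translation of $w,v,u,w^+,v^+,y$ and the argument of $\phi$, so we may take $y=0$. Put $r:=w^+-u$. The upper bound in \eqref{eq:quad} at $w^+$ and the lower bound at any $z$ give
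\[
\phi(w^+)-\phi(z)\le\inp{q-\xi,w^+-z}+\frac L2\norm{r}^2-\frac\delta2\norm{z-u}^2.
\]
Take $z=w$ with weight $t(t-1)$, dropping the last term, and $z=0$ with weight $t$. Since $t^2w^+-t(t-1)w=t^2r+tv$ by \eqref{eq:step}, we obtain
\begin{equation}\label{eq:A}
t(t-1)\bigl[\phi(w^+)-\phi(w)\bigr]+t\bigl[\phi(w^+)-\phi(0)\bigr]
\le\inp{q-\xi,t^2r+tv}+\frac{Lt^2}{2}\norm{r}^2-\frac{\delta t}{2}\norm{u}^2.
\end{equation}
Next, the inner product of the last relation in \eqref{eq:step} with $v^+$ is
\[
(\alpha+\delta t)\norm{v^+}^2=\alpha\inp{v-tq/\alpha,v^+}+\delta t\inp{u,v^+}-t\inp{b,v^+}.
\]
Apply Young's inequality with $\epsilon=1$ to the first two inner products, and expand $\norm{v-tq/\alpha}^2$. This gives
\begin{equation}\label{eq:B}
\frac{\alpha+\delta t}{2}\norm{v^+}^2-\frac\alpha2\norm{v}^2
\le-t\inp{q,v}+\frac{t^2}{2\alpha}\norm{q}^2+\frac{\delta t}{2}\norm{u}^2-t\inp{b,v^+}.
\end{equation}
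When \eqref{eq:A} and \eqref{eq:B} are added, the terms in $\inp{q,v}$ and $\norm{u}^2$ cancel. After completing the square in $q$, the right-hand side equals
\[
t^2\left(\frac{\norm{q+\alpha r}^2}{2\alpha}-\inp{\xi,r}-\frac{\alpha-L}{2}\norm{r}^2\right)-t\inp{\xi,v}-t\inp{b,v^+}.
\]
Young's inequality gives $-\inp{\xi,r}-\frac{\alpha-L}{2}\norm{r}^2\le\frac{\norm{\xi}^2}{2(\alpha-L)}$, which proves \eqref{eq:node}.

\section{Proof of Lemma \ref{le:slot}}\label{ap:slot}
Write $t:=t_k=1/\beta_k\ge\frac32$. Put $\mu_0:=\delta_0/3$, and $\mu_n:=\delta_n$ for $n\ge1$. By \eqref{eq:steps}, each $\alpha_{n,k}$ equals $\frac67\mu_nt_k^2$ plus a constant that is at least $L_n$. Therefore, for $0\le n\le N$,
\begin{equation}\label{eq:alpha}
\frac{t^2}{2(\alpha_{n,k}-L_n)}\le\frac{7}{12\mu_n},\qquad
\alpha_{n,k+1}-\alpha_{n,k}=\frac67\mu_n\Bigl(t+\frac14\Bigr)\le\mu_nt.
\end{equation}

The gradient of $\lambda\sum_{n=1}^Np_n(w_0-w_n)$ at $\bm w_k$ has the blocks $c_0:=\sum_{n=1}^Ng_{n,k}$ and $c_n:=-g_{n,k}$. Define $\phi_n(z):=f_n(z)+\inp{c_n,z}$, which satisfies \eqref{eq:quad} with $\delta_n$ and $L_n$. By convexity of the penalty,
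\begin{equation}\label{eq:sep}
F(\bm w_k)-F(\bm z)\le\sum_{n=0}^N\bigl[\phi_n(w_{n,k})-\phi_n(z_n)\bigr]\quad\text{for every }\bm z.
\end{equation}
After clearing denominators, the $u$- and $v$-updates of node $n$ are exactly \eqref{eq:step} for $\phi=\phi_n$ and $\alpha=\alpha_{n,k}$. Here $(w,v)=(w_{n,k-1},v_{n,k-1})$ and $(u,w^+,v^+)=(u_{n,k},w_{n,k},v_{n,k})$, and the other vectors are as follows. The last column comes from \eqref{eq:server-w} and \eqref{eq:prox}.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$q$&$\xi$&$b$&$q+\alpha(w^+-u)$\\
\midrule
server&$\nabla f_0(u_{0,k})+c_0$&$0$&$\Delta_{0,k}$&$c_0$\\
worker $n$&$\nabla f(u_{n,k};x_{n,k})-g_{n,k}$&$\Delta_{n,k}$&$0$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Sum \eqref{eq:node} with $y=u_n^*$ over $n=0,\ldots,N$. On the left, use \eqref{eq:sep} at $\bm z=\bm w_{k-1}$ and $\bm z=\bm u^*$. On the right, use $\norm{c_0}^2\le\lambda^2N^2G$ and the first bound in \eqref{eq:alpha}, which also gives $t^2/(2\alpha_{0,k})\le7/(4\delta_0)$. The result is
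\begin{multline}\label{eq:sum}
t^2\bigl(F(\bm w_k)-F^*\bigr)+\sum_{n=0}^N\frac{\alpha_{n,k}+\delta_nt}{2}\norm{v_{n,k}-u_n^*}^2\\
\le t(t-1)\bigl(F(\bm w_{k-1})-F^*\bigr)+\sum_{n=0}^N\frac{\alpha_{n,k}}{2}\norm{v_{n,k-1}-u_n^*}^2
+e_k-t\inp{\Delta_{0,k},v_{0,k}-u_0^*}.
\end{multline}
Since $\norm{\Delta_{0,k}}^2\le\lambda^2B^2G$, Young's inequality with $\epsilon=2\delta_0/3$ yields
\[
-t\inp{\Delta_{0,k},v_{0,k}-u_0^*}\le\frac{\delta_0t}{3}\norm{v_{0,k}-u_0^*}^2+\frac34\rho\,t.
\]
Move this squared distance to the left of \eqref{eq:sum}. For every $n$, the coefficient of $\norm{v_{n,k}-u_n^*}^2$ is then $(\alpha_{n,k}+\mu_nt)/2$, which is at least $\alpha_{n,k+1}/2$ by \eqref{eq:alpha}. Finally, $t(t-1)\le(t-\frac12)^2=t_{k-1}^2$ and $F(\bm w_{k-1})\ge F^*$, so \eqref{eq:slot} follows.

\section{Proof of Theorem \ref{th:1}}\label{ap:th1}
The replies are bounded, the gradients $\nabla f_n$ are Lipschitz, and the noise is square integrable. Hence, all iterates are square integrable, by induction using \eqref{eq:server}--\eqref{eq:prox}. Since $v_{n,k-1}$ is determined before slot $k$, Assumption~\ref{as:4} shows that the inner products in \eqref{eq:e} have mean zero and that $\E e_k\le S$. Summing \eqref{eq:slot} over $k=1,\ldots,K$, with $\sum_{k=1}^Kt_k=K(K+5)/4$, gives
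\[
t_K^2\bigl(\E F(\bm w_K)-F^*\bigr)\le\E V_K(\bm w_K,\bm v_K)\le V_0(\bm w_0,\bm v_0)+KS+\tfrac{3}{16}K(K+5)\rho.
\]
As $t_0=1$ and $t_K^2=(K+2)^2/4$, this is \eqref{eq:main}.

\section{Proof of Theorem \ref{th:2}}\label{ap:th2}
Fix a frame $i$. Let $\tilde v_k$ be the right-hand side of \eqref{eq:local-v} with the averaged replies replaced by $\sum_{n=1}^Qg_{n,k}^i$, so that $v_0^i=\frac1T\sum_{k=1}^T\tilde v_k$. With $\tilde v_k$ as the server's output, slot $k$ of the frame is an FRPG slot with stepsize index $i$. Lemma~\ref{le:slot} thus gives
\[
V_i\bigl(\bm w_k^i,(\tilde v_k,v_{1,k}^i,\ldots,v_{N,k}^i)\bigr)
\le V_{i-1}\bigl(\bm w_k^{i-1},(v_0^{i-1},v_{1,k-1}^i,\ldots,v_{N,k-1}^i)\bigr)+e_k^i+\tfrac34\rho\,t_i,
\]
where $e_k^i$ is the term \eqref{eq:e} for this slot. As in Appendix~\ref{ap:th1}, $\E e_k^i\le S$.

Average this inequality over $k=1,\ldots,T$. For the server, convexity gives $\norm{v_0^i-u_0^*}^2\le\frac1T\sum_{k=1}^T\norm{\tilde v_k-u_0^*}^2$. For worker $n$, each term $\frac{1}{2T}\|v_{n,k}^i-u_n^*\|^2$ with $1\le k<T$ has weight $\alpha_{n,i+1}$ on the left and the smaller weight $\alpha_{n,i}$ on the right, so it can be deleted from both sides. What remains is
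\[
U_i\le U_{i-1}+\frac1T\sum_{k=1}^Te_k^i+\tfrac34\rho\,t_i.
\]
Summing over the frames gives $\E U_I\le U_0+IS+\frac{3}{16}I(I+5)\rho$. By convexity of $F$, we have $t_I^2(F(\bar{\bm w}^I)-F^*)\le U_I$, and \eqref{eq:main2} follows.

\end{document}
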